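# A Sharp Threshold for Learning Equalized Odds under Group-Specific Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness constraints imposed on training data lose their effect in overparameterized models. Mai and Loubes (2026) showed that overcompensating the constraint repairs this when all sensitive groups share one noise covariance, and they asked what happens when the groups do not. We determine how much data any algorithm then needs to learn an informative linear score with strong equalized odds. Let $p$ be the feature dimension, let $\Sigma_s$ be the unknown covariance of group $s$, and suppose that the probability vector $w$ maximizing $\log\det\sum_s w_s\Sigma_s$ has positive entries. In the proportional regime, fair learning is possible in the minimax sense if and only if each group's sample size, divided by $p$, exceeds $w_s$. These quotas add up to $p$ examples, so the interpolation threshold is also the threshold for fairness. Above the quotas, a polynomial-time method succeeds without knowing the covariances. Below them, every learner fails, whatever its loss, constraint or tuning criterion. The converse rests on an exact finite-sample inequality: under a rotation-invariant prior, no learned direction has a smaller expected test variance than one with zero training variance.

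## 1. Introduction

A classifier satisfies equalized odds when its true and false positive rates are the same in every sensitive group (Hardt et al., 2016). Fair empirical risk minimization (ERM) pursues this goal by constraining the training scores (Donini et al., 2018). Uniform convergence justifies the approach when every group has far more examples than the model has parameters. Large models, however, can meet the constraint on the training set and violate it on new data (Wald et al., 2022; Veldanda et al., 2023).

Mai and Loubes (2026) proposed a remedy. In a model with two groups and a common diagonal covariance, they showed that test-time fairness is equivalent to balanced representer coefficients, and that reaching this balance requires a deliberate *reverse* disparity on the training set. They left open whether this criterion, or any other, works when the variances depend on the group. We address the underlying question: when can overparameterization effects be corrected at all?

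### 1.1. Overcompensation with Group-Specific Covariances

Consider a score $\beta^\top x$, where $x\in\mathbb R^p$ is a feature vector, $y\in\{0,1\}$ is the label and $s$ is the group. Strong equalized odds requires

$$P(\beta^\top x>t\mid y,s)=P(\beta^\top x>t\mid y)\qquad\text{for all }t\in\mathbb R. \tag{1}$$

With a common noise distribution, Eq. (1) constrains only the conditional means. With group-specific covariances $\Sigma_s$, the variances $\beta^\top\Sigma_s\beta$ must also agree.

Means can be overcompensated without limit, since training scores can be shifted as far as one likes. Variances cannot. To help a noisy group one can shrink the spread of its training scores, but only down to zero. Once every training point of that group is *pinned* to its class mean, the method has nothing left to adjust. We show that no other method can go further, and we compute exactly when pinning is enough.

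### 1.2. Our Contributions

- **An exact threshold.** For any fixed number of groups with unknown, possibly non-commuting covariances, group $s$ needs a sample-to-dimension ratio above $w_s$, where $w$ maximizes $\log\det\sum_sw_s\Sigma_s$ (Theorem 4.4). We also find the optimal rate at which accuracy vanishes at the threshold.

- **A converse for all learners.** Pinning minimizes the expected test variance exactly, at every sample size below $p$ (Theorem 4.5). This gives a sharp floor on the variance disparity of any learned score (Theorem 4.6).

- **The limit of bias overcompensation.** For two groups with macroscopically different covariances and $n/p$ bounded below one, no learner is fair for all orientations of those covariances (Corollary 5.1). If one group has white noise, correction is possible on an explicit part of the overparameterized regime (Corollary 5.2).

## 2. Related Work

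**Fair learning under overparameterization.** Sagawa et al. (2020) and Subramonian et al. (2024) analyze bias amplification for specific estimators. The closest works are Mai and Loubes (2026), whose data model we extend, and Wald et al. (2022). The latter show that interpolating with a margin can preclude invariance under isotropic noise, in a setting where a non-interpolating learner succeeds. Our obstruction applies whether or not the learner interpolates. From Wald et al. we borrow two devices: a randomly oriented instance for the lower bound, and a low-dimensional second stage fitted on held-out points.

**Sample requirements for fairness.** Woodworth et al. (2017) and Donini et al. (2018) give generalization guarantees through uniform convergence. Rolf et al. (2021) study how to allocate samples across groups. Fallah et al. (2025) study finite-sample effects on the fairness–accuracy frontier, and Aimoldin et al. (2026) give exact minimax limits for removing a mean shift from a representation. We know of no earlier exact per-group threshold for equalized odds.

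**Precise analyses and optimal design.** The average population variance over the null space of a sample covariance matrix was computed by Ledoit and Péché (2011). Our Lemma A.2 is a multi-group version of the projection formula of Dereziński et al. (2020), in the spirit of Benaych-Georges and Couillet (2016). Pinning is known in classification as data piling (Ahn and Marron, 2010). The new step is to prove that these directions are optimal among all learned directions. Sheena and Takemura (1992) prove a related ordering result for covariance estimation under Stein's loss. Finally, the vector $w$ is a D-optimal design, and its first-order condition is that of Kiefer and Wolfowitz (1960).

## 3. Problem Setup

Section 3.1 describes the data and Section 3.2 the learning goal. Section 3.3 defines the quantities that locate the threshold.

### 3.1. Data Model with Group-Specific Covariances

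There are $k\ge2$ groups $s\in\{0,\dots,k-1\}$. Given $(y,s)$, the feature vector is

$$x=y\mu+\gamma_s+\Sigma_s^{1/2}\xi\in\mathbb R^p,\qquad \gamma_0=0. \tag{2}$$

The entries of $\xi$ are independent and centered, with unit variance. The vector $\mu$ carries the label and the $\gamma_s$ are spurious group patterns. We write $M=[\mu,\gamma_1,\dots,\gamma_{k-1}]$. Mai and Loubes treat the case $k=2$ with $\Sigma_0=\Sigma_1$ diagonal and with $\mu,\gamma_1$ on disjoint coordinates.

The training set has $n_{ys}$ independent examples from each cell $(y,s)$. We put $n_s=n_{0s}+n_{1s}$ and $n=\sum_sn_s$.

### 3.2. Learners, Unfairness and Separation

A *learner* is any measurable, possibly randomized map from the training set to a nonzero $\beta\in\mathbb R^p$. Offsets do not affect Eq. (1) and are omitted. Let $V_s(\beta)=\beta^\top\Sigma_s\beta$. The unfairness and the class separation of $\beta$ on test data are

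$$\Delta(\beta)=\max_{y,s,s'}\sup_t\big|P(\beta^\top x>t\mid y,s)-P(\beta^\top x>t\mid y,s')\big|,\qquad d(\beta)=\frac{\beta^\top\mu}{\max_sV_s(\beta)^{1/2}}.$$

A learner *succeeds* if $\Delta(\beta)\to0$ in probability and $d(\beta)$ exceeds a positive constant with high probability (w.h.p.), meaning with probability tending to one.

Let $\Phi$ be the standard normal distribution function. For Gaussian noise,

$$\Delta(\beta)\ge\Phi(1)-\Phi\Big(\sqrt{\min\nolimits_sV_s/\max\nolimits_sV_s}\Big). \tag{3}$$

To see this, take the interval of one standard deviation around the mean of the narrowest score distribution. Its mass is $2\Phi(1)-1$ under that distribution and at most $2\Phi(\sqrt{\min V_s/\max V_s})-1$ under the widest one. The two masses differ by at most $2\Delta$.

### 3.3. Group Quotas

For $a\in\mathbb R^k$ put $\Sigma(a)=\sum_sa_s\Sigma_s$, and let $\tau(A)=\operatorname{tr}(A)/p$. The *quota vector* is the maximizer, over probability vectors, of

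$$\Psi(a)=\frac1p\log\det\Sigma(a),\qquad\text{with gradient}\quad \partial_s\Psi(a)=\tau\big(\Sigma_s\Sigma(a)^{-1}\big). \tag{4}$$

It is unchanged by an invertible linear transformation of the features. For two groups, both quotas are positive exactly when $\tau(\Sigma_0^{-1}\Sigma_1)>1$ and $\tau(\Sigma_1^{-1}\Sigma_0)>1$. This holds, for instance, whenever the covariances differ and have equal determinants.

**Example 3.1** (Block model). Let $w$ be a positive probability vector. Partition the coordinates into $k$ blocks, with projectors $\Pi_s$ satisfying $\tau(\Pi_s)\to(1+w_s)/(k+1)$, and set $\Sigma_s=I+\Pi_s$. Then $\Sigma(w)=\sum_s(1+w_s)\Pi_s$, so $\partial_s\Psi(w)\to1$ for every $s$. Hence every $w$ arises as a limiting quota vector with independent features of variance 1 or 2.

## 4. Sharp Characterization of Fair Learnability

We consider sequences of models indexed by $p\to\infty$, with $k$ fixed.

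**Assumption 4.1** (Proportional regime). We have $n_{ys}/p\to\rho_{ys}\in(0,\infty)$, and we write $\rho_s=\rho_{0s}+\rho_{1s}$. The eigenvalues of each $\Sigma_s$ and of $M^\top M$ lie in $[1/L,L]$, and the entries of $\xi$ have fourth moments at most $L$. Either $\xi$ is Gaussian, or the entries of each $\Sigma_s^{1/2}M$ tend to zero uniformly.

**Assumption 4.2** (Distinct covariances). There is $\lambda>0$ such that $\tau(\Sigma(a)^2)\ge\lambda\|a\|^2$ whenever $\sum_sa_s=0$.

**Assumption 4.3** (Positive quotas). The quota vectors converge to a vector $w$ with positive entries.

For two groups, Assumption 4.2 says that $\|\Sigma_1-\Sigma_0\|_F^2$ is of order $p$.

**Theorem 4.4** (Group quotas). *Fix $k$, $w$ and the ratios $\rho_{ys}$, and let*
$$\delta=\min_s\,(\rho_s-w_s).$$

*(a) Suppose $\delta>0$. On every sequence of models satisfying Assumptions 4.1–4.3, Algorithm 1 with a large enough grid parameter $J$ gives*
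$$\Delta(\beta)\xrightarrow{P}0\qquad\text{and}\qquad d(\beta)\ge c\sqrt{\min(\delta,1)}\quad\text{w.h.p.}$$
*Here $c>0$ depends only on $k,L,\lambda,w$ and $\min\rho_{ys}$. The required $J$ depends on these and on $\delta$.*

*(b) Suppose $\delta<0$. For every learner there is a sequence of Gaussian models satisfying the assumptions on which $\Delta(\beta)\ge c|\delta|$ w.h.p., for an absolute constant $c>0$.*

*(c) Suppose $\delta\ge0$. For every learner there is such a sequence on which $d(\beta)^2\le C(\delta+\Delta(\beta))+o_P(1)$, where $C$ depends only on $w$.*

*In (b) and (c) one can take $L=4$, with $\lambda$ depending only on $k$.*

A learner that succeeds on the whole class therefore exists if and only if $\rho_s>w_s$ for all $s$. Near the threshold, the best guaranteed separation is of order $\sqrt\delta$. A surplus of data in one group cannot make up for a deficit in another. The obstacle in (b) is statistical: by (a), the same models can be learned fairly from a larger sample.

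The converse comes from the following exact inequality.

**Theorem 4.5** (Pinning is optimal). *Let $\Sigma=O\Lambda O^\top$, where $\Lambda$ is a fixed positive diagonal matrix and $O$ is a Haar orthogonal matrix. Given $O$, let $z_1,\dots,z_m$ be independent $\mathcal N(0,\Sigma)$ vectors, with $m<p$. Let $P$ project onto their orthogonal complement. Then every unit vector $v$ computed from $z_1,\dots,z_m$ and independent randomness satisfies*
$$\mathbb E[v^\top\Sigma v]\ \ge\ \frac{\mathbb E\operatorname{tr}(\Sigma P)}{p-m}.$$
*Equality holds if $v^\top z_i=0$ for all $i$.*

In high dimension the bound has an explicit value, and it holds with high probability.

**Theorem 4.6** (Variance floor). *Fix a group $g$ with Gaussian noise and $\rho_g\in(0,1)$. Let $R$ be a convex combination of the other groups' covariances, and set*
$$\Sigma_g=R^{1/2}O\Lambda O^\top R^{1/2}, \tag{5}$$
*where $O$ is Haar and $\Lambda$ is diagonal with entries in $[1/K,K]$ for a fixed $K\ge1$. All other parameters are deterministic. Let $\nu>0$ be the unique solution of*
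$$\tau\Big[\big((1-\rho_g)I+\rho_g\Lambda/\nu\big)^{-1}\Big]=1. \tag{6}$$
*Then every learner, even one that knows every parameter except $O$, satisfies*
$$\frac{V_g(\beta)}{\min_{s\ne g}V_s(\beta)}\ \ge\ \frac{V_g(\beta)}{\beta^\top R\beta}\ \ge\ \nu-o_P(1). \tag{7}$$
*Moreover, let $\psi(\rho)=\frac1p\log\det((1-\rho)I+\rho\Lambda)$. Then $\nu-1=\kappa\,\psi'(\rho_g)$ for some $\kappa\in[K^{-3},K^3]$.*

The last statement explains the quotas. The floor $\nu$ exceeds one exactly as long as $\psi$ is still increasing at $\rho_g$.

## 5. Consequences

We now specialize to two groups, where the converse applies to every pair of covariances. We then return to the setting of kernel ERM and quantify the cost in accuracy.

### 5.1. No Universal Correction beyond the Interpolation Threshold

Let $k=2$. To *reorient* group $g$ is to replace $\Sigma_g$ by Eq. (5), with $R=\Sigma_{1-g}$ and with $\Lambda$ listing the eigenvalues of $\Sigma_{1-g}^{-1}\Sigma_g$. This leaves the means, the other group and the function $\Psi$ unchanged.

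**Corollary 5.1.** *Take any sequence of two-group Gaussian models satisfying Assumptions 4.1 and 4.2. There is $c=c(L,\lambda)>0$ with the following properties.*

*(a) Suppose Assumption 4.3 holds and $\rho_g<w_g$. After group $g$ is reoriented, every learner has $V_g/V_{1-g}\ge1+c(w_g-\rho_g)$ w.h.p.*

*(b) Suppose $\rho_0+\rho_1<1$. For each $p$ one can choose a group $g$ so that, after it is reoriented, every learner has $V_g/V_{1-g}\ge1+c(1-\rho_0-\rho_1)$ w.h.p.*

Part (b) needs no condition on the quotas. Overparameterization alone causes the failure.

As an illustration, let half the eigenvalues of $\Sigma_0^{-1}\Sigma_1$ equal $4$ and half equal $1/2$. Then $w=(1/6,5/6)$. If group 1 is reoriented and has $p/2$ examples, Eq. (6) gives $\nu=\sqrt2$. Every learned score then has, asymptotically, at least $\sqrt2$ times as much variance in group 1 as in group 0, however much data group 0 supplies.

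### 5.2. Kernel Methods and Balanced Coefficients

If a group has white noise, the Euclidean geometry already encodes its covariance, and its quota is waived.

**Corollary 5.2.** *Let Assumptions 4.1–4.3 hold, with $\Sigma_0=I$.*

*(a) If $\rho_s>w_s$ for all $s\ge1$, then Algorithm 1 with large enough $J$ succeeds for every $\rho_0>0$.*

*(b) Let $k=2$, let the noise be Gaussian with $\Sigma_1$ diagonal, and let $M$ be uniformly rotated. Consider any learner $\beta=\sum_i\alpha_ix_i$ whose coefficients depend only on the Gram matrix and the pairs $(y_i,s_i)$. If $\rho_1<w_1$, then $\Delta(\beta)$ exceeds a positive constant w.h.p.*

For two groups, the transition at $\rho_1=w_1$ can thus lie strictly inside the regime $p>n$. Part (b) concerns independent features, and it covers kernel ERM with any loss and any level of overcompensation. It answers the question of Mai and Loubes. Below the quota, no criterion on the representer coefficients can deliver a nonconstant fair score. Above it, mean correction together with pinning suffices.

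### 5.3. The Cost in Accuracy

Suppose the informative feature is noisier in one group. The learner must offset it with directions in which that group is quieter, and the floor limits how effective those directions are.

**Proposition 5.3.** *In the setting of Theorem 4.6, let all noise be Gaussian, let all covariance eigenvalues lie in $[1/L,L]$, let the $\gamma_s$ be bounded, and put $\mu=0$. Append one independent Gaussian coordinate with mean $y$, whose variance is a fixed $t\in(1,L]$ in group $g$ and $1$ in the other groups. Let $\bar\nu=\min(\nu,1)$. Then every learner satisfies*
$$d(\beta)^2\le\frac{1-\bar\nu+C\Delta(\beta)}{t-\bar\nu}+o_P(1),\qquad C=C(L).$$
*If $k=2$ and $\limsup\nu<1$, a learner that knows every parameter except $O$ attains $\Delta\xrightarrow{P}0$ and $d^2=(1-\nu)/(t-\nu)+o_P(1)$.*

## 6. Further Discussion: Does Post-Processing Escape the Quotas?

Choosing a separate threshold for each group does not. For Gaussian noise and any threshold, the true and false positive rates in group $s$ satisfy

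$$\Phi^{-1}(\mathrm{TPR}_s)-\Phi^{-1}(\mathrm{FPR}_s)=\beta^\top\mu\big/\sqrt{V_s(\beta)}.$$

If $\beta^\top\mu\ne0$, groups with different variances have ROC curves that meet only at their endpoints. The variance floor therefore obstructs ordinary equalized odds as well.

Randomized post-processing that observes the group (Hardt et al., 2016) does escape. One can take the mean-corrected score $\beta^\circ$ of Algorithm 1 and add independent Gaussian noise of variance $\max_{s'}\widehat V_{s'}(\beta^\circ)-\widehat V_s(\beta^\circ)$ in group $s$. This equalizes the variances at any ratio $p/n$. In Proposition 5.3, the same device applied to the informative coordinate gives $d^2=1/t$, which is strictly larger than $(1-\bar\nu)/(t-\bar\nu)$. The quotas are thus the price of a single linear score that does not consult the group at test time.

## 7. Concluding Remarks

Under a common covariance, overparameterization distorts the means of the test scores, and overcompensation can undo the distortion. Under group-specific covariances, correction is limited by information. Each group must supply its D-optimal share of $p$ examples. The smallest data set that guarantees fairness therefore has about $p$ examples, divided among the groups in the proportions $w$.

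The results have four limitations.

- They concern scores that are linear in the features. A nonlinear rule may infer the group, for example from $\|x\|$, and imitate post-processing.
- They are worst-case over the orientation of the covariances. Prior knowledge of that orientation can lower the requirement, as in Corollary 5.2(a).
- For $k\ge3$, the converse is minimax over models with given quotas. For $k=2$, it holds for every spectrum of $\Sigma_0^{-1}\Sigma_1$ allowed by the assumptions.
- When some quota is zero, Theorem 4.6 still applies, but we do not determine the threshold.

# A. Proof of theoretical results

**Notations.** For matrices, $\|\cdot\|$ is the operator norm. The all-ones vector in $\mathbb R^k$ is $\mathbf 1$. Constants $c,C$ do not depend on $p$. We repeatedly use the fact that, for a noise vector $z=\Sigma_s^{1/2}\xi$ and a deterministic matrix $B$,

$$\mathbb E[z^\top Bz]=\operatorname{tr}(\Sigma_sB),\qquad \operatorname{Var}(z^\top Bz)\le C\|B\|_F^2\le Cp\|B\|^2. \tag{8}$$

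The proofs appear in order of logical dependence.

### A.1. Two lemmas

**Lemma A.1.** *Let Assumptions 4.1 and 4.2 hold. On the simplex, $\nabla\Psi$ is bounded and Lipschitz, with constants depending only on $k$ and $L$, and $a^\top\nabla^2\Psi\,a\le-\lambda\|a\|^2/L^2$ for $a\perp\mathbf 1$. A positive probability vector $w$ is the limit of the quota vectors if and only if $\nabla\Psi(w)\to\mathbf 1$.*

*Proof.* At a point $u$ of the simplex, $I/L\preceq\Sigma(u)\preceq LI$ and
$$a^\top\nabla^2\Psi(u)\,a=-\tau\big[(\Sigma(u)^{-1/2}\Sigma(a)\Sigma(u)^{-1/2})^2\big].$$
Together with Eq. (4), this gives the first claims.

Let $w^{(p)}$ be the maximizer. If it is interior, its gradient is a multiple of $\mathbf 1$. That multiple is $1$, because $u^\top\nabla\Psi(u)=1$ for all $u$. Hence $w^{(p)}\to w$ implies $\nabla\Psi(w)\to\mathbf 1$. Conversely, strong concavity and $\Psi(w^{(p)})\ge\Psi(w)$ give $\|w^{(p)}-w\|\le2L^2\|\nabla\Psi(w)-\mathbf 1\|/\lambda$. ∎

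For $\theta\in[0,\infty)^k$ define
$$Q(\theta)=(I+\Sigma(\theta))^{-1},\qquad f_s(\theta)=\theta_s\,\tau(\Sigma_sQ(\theta)).$$
Note that $\sum_sf_s(\theta)=1-\tau(Q(\theta))$. The next lemma uses only the eigenvalue and moment bounds of Assumption 4.1, and it allows $k=1$.

**Lemma A.2.** *Let $\theta$ be deterministic, possibly depending on $p$, with entries in $\{0\}\cup[1/K,K]$. Take $m_s$ independent noise vectors from each group, where $|m_s/p-f_s(\theta)|\le\varepsilon$ and $m_s=0$ if $\theta_s=0$. Let $P$ project onto their orthogonal complement. If $\varepsilon\le\varepsilon_0(k,K,L)$, then every deterministic $B$ with $\|B\|\le L$ satisfies*
$$|\tau(BP)-\tau(BQ(\theta))|\le C(k,K,L)\,\varepsilon+o_P(1).$$
*The same holds if the noise vectors are replaced by the corresponding feature vectors.*

*Proof.* Call the vectors $z_1,\dots,z_m$, let $s(i)$ be the group of $z_i$, and let $Z=[z_1,\dots,z_m]$. For small $\varepsilon_0$ we have $m\le(1-c)p$. Hence $q_s:=\mathbb E\operatorname{tr}(\Sigma_sP)$ lies in $[cp/L,Lp]$, and $\hat\theta_s:=m_s/q_s$ is bounded.

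*Step 1: the formula holds at $\hat\theta$.* Let $B$ be any deterministic matrix of bounded norm. Let $P_i$ be the projector obtained when $z_i$ is omitted. Since $P_i-P$ is a projector of rank at most one, the Efron–Stein inequality gives $\operatorname{Var}\operatorname{tr}(BP)=O(p)$. Put $D_i=z_i^\top P_iz_i$ and $N_i=z_i^\top BP_iz_i$. By Eq. (8),
$$\mathbb E(D_i-q_{s(i)})^2=O(p),\qquad\mathbb E\big(N_i-\operatorname{tr}(\Sigma_{s(i)}BP)\big)^2=O(p). \tag{9}$$

Call $i$ *good* if $D_i\ge q_{s(i)}/2$. By Chebyshev's inequality, the expected number of bad indices is $O(1)$. Let $E$ project onto the span of the bad vectors.

For good $i$, the vector $u_i=P_iz_i/D_i$ lies in the column span of $Z$ and satisfies $u_i^\top z_j=1_{i=j}$. Therefore
$$I-P-E=(I-E)\sum_{i\text{ good}}z_iu_i^\top,$$
because both sides agree on every $z_j$ and vanish on the range of $P$. Transposing and taking the trace against $B$ gives
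$$\operatorname{tr}\big(B(I-P-E)\big)=\sum_{i\text{ good}}\frac{N_i}{D_i}-\sum_{i\text{ good}}z_i^\top EBu_i .$$

The last sum is at most $\|B\|\,\|EZ\|_F(\sum_{\text{good}}\|u_i\|^2)^{1/2}$ in absolute value. Here $\|u_i\|^2=1/D_i=O(1/p)$. Also $\|EZ\|_F^2\le\|E\|_F\|Z^\top Z\|_F=O_P(p^{3/2})$, since $\mathbb E\|Z^\top Z\|_F^2=O(p^3)$. The last sum is thus $O_P(p^{3/4})$.

By Eq. (9), the first sum equals $\operatorname{tr}(\Sigma(\hat\theta)BP)+O_P(\sqrt p)$. Since $\operatorname{tr}(BE)=O_P(1)$, we obtain $\tau((I+\Sigma(\hat\theta))BP)=\tau(B)+o_P(1)$. Replacing $B$ by $Q(\hat\theta)B$ yields
$$\tau(BP)=\tau(BQ(\hat\theta))+o_P(1).$$
The choice $B=\Sigma_s$, together with the concentration of $\operatorname{tr}(\Sigma_sP)$, shows that $f_s(\hat\theta)=m_s/p+o(1)$.

*Step 2: $\hat\theta$ is close to $\theta$.* If $\theta_s>0$, then $f_s(\theta)\ge c$. So for small $\varepsilon_0$ the two vectors have the same support, and on it $f_s(\hat\theta)/f_s(\theta)=1+O(\varepsilon)+o(1)$.

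Suppose that $\chi=\max\hat\theta_s/\theta_s$, taken over the support, exceeds one and is attained at $s$. Then $\Sigma(\hat\theta)\preceq\chi\Sigma(\theta)$, and so
$$f_s(\hat\theta)\ \ge\ \theta_s\,\tau\big(\Sigma_s(I/\chi+\Sigma(\theta))^{-1}\big)\ \ge\ f_s(\theta)\Big(1-\frac{1-1/\chi}{\|I+\Sigma(\theta)\|}\Big)^{-1}.$$
This forces $\chi\le1+O(\varepsilon)+o(1)$. The same argument applies with $\theta$ and $\hat\theta$ exchanged. Hence $\|Q(\hat\theta)-Q(\theta)\|=O(\varepsilon)+o(1)$, which proves the bound.

Finally, the feature vectors and the noise vectors span the same space once the $k$ columns of $M$ are adjoined to each. The two values of $\operatorname{tr}(BP)$ therefore differ by at most $2k\|B\|$. ∎

### A.2. Proof of Theorem 4.5

Let $W=\sum_iz_iz_i^\top$ and $\widehat\Sigma=\mathbb E[\Sigma\mid z_1,\dots,z_m]$. We show that the smallest eigenvalue of $\widehat\Sigma$ is attained on $\ker W$.

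*Step 1: the predictive density.* For symmetric $S$ define
$$F(S)=\mathbb E_O\exp\big(-\tfrac12\operatorname{tr}(O\Lambda^{-1}O^\top S)\big).$$
Since $\det\Sigma$ does not depend on $O$, Bayes' rule shows that a further sample $z$ has conditional density proportional to $F(W+zz^\top)$. Thus
$$\widehat\Sigma=c_W\int zz^\top F(W+zz^\top)\,dz,\qquad c_W>0. \tag{10}$$

The function $F$ is convex and invariant under orthogonal conjugation. It is therefore a symmetric convex function of the eigenvalues. If one vector majorizes another, the second is a convex combination of permutations of the first (Marshall et al., 2011). Consequently $F(S)\ge F(S')$ whenever the spectrum of $S$ majorizes that of $S'$.

Choose a basis in which $W=\operatorname{diag}(\ell_1,\dots,\ell_p)$ with $\ell_1\ge\dots\ge\ell_p=0$. The density in Eq. (10) is invariant under sign changes of the coordinates and under rotations of $\ker W$. Hence $\widehat\Sigma$ is diagonal, and it is scalar on $\ker W$.

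*Step 2: a majorization.* Fix $j<p$ and $z$ with $z_j^2>z_p^2$; in this step and the next, subscripts on $z$ denote coordinates. Let $z'$ be $z$ with coordinates $j$ and $p$ exchanged. We claim that the spectrum of $W+zz^\top$ majorizes that of $W+z'z'^\top$.

Majorization is preserved under limits, so we may assume that $\ell_1>\dots>\ell_p$ and that no coordinate of $z$ vanishes. For $0\le t\le z_j^2-z_p^2$ put
$$\pi_j(t)=z_p^2+t,\qquad\pi_p(t)=z_j^2-t,\qquad\pi_i(t)=z_i^2\quad(i\ne j,p).$$
These positive weights interpolate from the squared coordinates of $z'$ to those of $z$. The eigenvalues $\sigma_r(t)$ of $W+\sqrt\pi\sqrt\pi^\top$ are the roots of
$$\sum_i\frac{\pi_i(t)}{\sigma-\ell_i}=1,$$
and they interlace as $\sigma_1>\ell_1>\sigma_2>\dots>\sigma_p>\ell_p$. Implicit differentiation gives
$$\sigma_r'(t)\sum_i\frac{\pi_i}{(\sigma_r-\ell_i)^2}=\frac{\ell_j-\ell_p}{(\sigma_r-\ell_j)(\sigma_r-\ell_p)}.$$

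Because $\ell_p$ is the smallest eigenvalue of $W$, the factor $\sigma_r-\ell_p$ is always positive. Thus $\sigma_r'>0$ for $r\le j$ and $\sigma_r'<0$ for $r>j$. The trace is constant, so $\sum_r\sigma_r'=0$. Every partial sum $\sigma_1+\dots+\sigma_r$ is therefore nondecreasing in $t$, which proves the claim.

*Step 3: conclusion.* Pairing $z$ with $z'$ in Eq. (10) gives
$$\widehat\Sigma_{jj}-\widehat\Sigma_{pp}=c_W\int_{z_j^2>z_p^2}(z_j^2-z_p^2)\big[F(W+zz^\top)-F(W+z'z'^\top)\big]dz\ \ge\ 0.$$
Hence $\widehat\Sigma\succeq\widehat\Sigma_{pp}I$. Almost surely $\ker W$ has dimension $p-m$, so $\widehat\Sigma_{pp}=\operatorname{tr}(\widehat\Sigma P)/(p-m)$. The theorem and its equality case now follow from $\mathbb E[v^\top\Sigma v]=\mathbb E[v^\top\widehat\Sigma v]$. ∎

### A.3. Proof of Theorem 4.6

Write $\rho=\rho_g$.

*The value of $\nu$.* The function $G(u)=\tau[u((1-\rho)uI+\rho\Lambda)^{-1}]$ is strictly increasing, with $G(1/K)\le1\le G(K)$. So Eq. (6) has a unique solution, and it lies in $[1/K,K]$. On this interval,
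$$G'(u)=\rho\,\tau\big[\Lambda((1-\rho)uI+\rho\Lambda)^{-2}\big]\in[\rho K^{-3},\rho K^3].$$
Also $G(1)=1-\rho\psi'(\rho)$. The mean value theorem now gives $\nu-1=\kappa\psi'(\rho)$ with $\kappa\in[K^{-3},K^3]$.

*The value of pinning.* Let $\Sigma=O\Lambda O^\top$ and $\theta=\rho/((1-\rho)\nu)$. By Eq. (6), the matrix $Q=(I+\theta\Lambda)^{-1}$ satisfies $\tau(Q)=1-\rho$ and $\theta\tau(\Lambda Q)=\rho$. Hence $\tau(\Lambda Q)/\tau(Q)=\nu$. Rotate by $O^\top$ and apply Lemma A.2 to a single group, with $\varepsilon$ arbitrarily small. For the projector $P$ of Theorem 4.5, this gives
$$\frac{\operatorname{tr}(\Sigma P)}{p-m}=\nu+o_P(1)\qquad\text{whenever }m/p\to\rho. \tag{11}$$
By Eq. (8), a uniformly random unit vector $u$ in the range of $P$ satisfies $u^\top\Sigma u=\nu+o_P(1)$.

*From expectation to high probability.* Let $z_1,\dots,z_{n_g}$ be the noise vectors of group $g$, multiplied by $R^{-1/2}$. Given $O$, they are independent $\mathcal N(0,\Sigma)$ vectors. The training set is a function of them and of independent randomness. So is $v=R^{1/2}\beta/\|R^{1/2}\beta\|$, and
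$$X:=v^\top\Sigma v=V_g(\beta)/\beta^\top R\beta.$$

Draw $h=\lceil\sqrt p\rceil$ further samples from $\mathcal N(0,\Sigma)$, and let $\widehat X$ be the average of $(v^\top z)^2$ over them. Then $\widehat X-X=o_P(1)$. Define $v'=v$ if $\widehat X<\nu$, and $v'=u$ otherwise. This vector satisfies
$$v'^\top\Sigma v'=\min(X,\nu)+o_P(1).$$

All these quantities are bounded. Apply Theorem 4.5 to $v'$ with $m=n_g+h$, and use Eq. (11). We obtain $\mathbb E\min(X,\nu)\ge\nu-o(1)$, that is, $\mathbb E(\nu-X)_+\to0$. This is the second inequality in Eq. (7). The first holds because $\beta^\top R\beta$ is a convex combination of the $V_s(\beta)$ with $s\ne g$. ∎

### A.4. Proof of Proposition 5.3

Write $\beta=(\beta',b)$, where $b$ multiplies the appended coordinate. Normalize so that $\beta'^\top R\beta'+b^2=1$. The left side is a convex combination of the variances $V_s$, so $\min_sV_s\le1\le\max_sV_s$. In particular $d^2\le b^2$.

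The ratio $\max V_s/\min V_s$ is at most $L^2$, so Eq. (3) bounds it by $1+C\Delta$. Now apply Theorem 4.6 to $\beta'$, replacing $\beta'$ by any nonzero vector if it vanishes. We get
$$1+C\Delta\ \ge\ V_g\ \ge\ tb^2+\bar\nu(1-b^2)-o_P(1).$$
Solving for $b^2$ gives the bound.

For attainment, take $\beta=(\sqrt r\,R^{-1/2}u,\,1)$, with $u$ as in Appendix A.3 and $r=(t-1)/(1-\nu)$. The two variances are $1+r$ and $t+\nu r+o_P(1)$, and both equal $(t-\nu)/(1-\nu)+o_P(1)$. The signal is $1$. The group shift is $o_P(1)$, because $u$ is uniform in a subspace whose dimension is of order $p$. ∎

### A.5. Proof of Theorem 4.4

**Part (a).** Replacing $\delta$ by $\min(\delta,1)$, we may assume $\delta\le1$. We use the notation of Algorithm 1, and write $V(v)=(V_s(v))_s$ and $\widehat V(v)=(\widehat V_s(v))_s$.

*Step 1: the means.* By Eq. (8) applied to the rescaled cell means, $\|\widehat M\|\le C$ w.h.p. A variance computation gives $M^\top(\widehat M-M)=o_P(1)$. Since $\widetilde M$ is independent of $\widehat M$, it also gives $(\widetilde M-M)^\top\widehat M=o_P(1)$. Thus $M^\top\widehat M$ and $\widetilde M^\top\widehat M$ both equal $M^\top M+o_P(1)$, and
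$$M^\top\beta^\circ=e_1+o_P(1),\qquad\|\beta^\circ\|\le C\ \text{ w.h.p.} \tag{12}$$

*Step 2: the variances add.* For fixed $J$ there are boundedly many vectors $v_j$, and $\operatorname{tr}P_j\ge p/J$. Conditioning on everything except $\zeta_j$ shows that
$$V_s(v_j)=\frac{\operatorname{tr}(\Sigma_sP_j)}{\operatorname{tr}P_j}+o_P(1). \tag{13}$$
The same conditioning shows that $M^\top v_j$, $\beta^{\circ\top}\Sigma_sv_j$ and $v_i^\top\Sigma_sv_j$ for $i\ne j$ are all $o_P(1)$.

The $v_j$ and the columns of $\widehat M$ are independent of the calibration points. Fourth moments are bounded, so the sample covariances of their scores are consistent. The vector $\beta^\circ$ is a combination of those columns with coefficients bounded w.h.p. Therefore $\widehat V(v_j)=V(v_j)+o_P(1)$ and, uniformly over bounded $t_j\ge0$,
$$V_s\Big(\beta^\circ+\sum_j\sqrt{t_j}\,v_j\Big)=\widehat V_s(\beta^\circ)+\sum_jt_j\widehat V_s(v_j)+o_P(1). \tag{14}$$

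*Step 3: pinning can move the variances in every direction.* Fix a unit vector $a\perp\mathbf 1$ and put $w'=w-ra$, where $r=c_0\delta$. By Lemma A.1, if $c_0$ is small enough and $p$ is large, then $w'_s\ge w_s/2$ and
$$w'_s\,\partial_s\Psi(w')\le w_s+\delta/2\le\rho_s-\delta/2,\qquad a^\top\nabla\Psi(w')\ge r\lambda/L^2-o(1). \tag{15}$$

Take $\theta=w'/\eta$ with $\eta>0$, so that $Q(\theta)=\eta(\eta I+\Sigma(w'))^{-1}$. Then
$$f_s(\theta)\le w'_s\,\partial_s\Psi(w')\le\rho_s-\delta/2.$$
Each group therefore has more than $f_s(\theta)p$ points available. This is where the quotas are used.

Next, $\tau(\Sigma_s(\eta I+\Sigma(w'))^{-1})$ is within $\eta L^3$ of $\partial_s\Psi(w')$, and $\tau((\eta I+\Sigma(w'))^{-1})\le L$. If $\eta$ is a small enough multiple of $r$, Eq. (15) gives
$$\sum_sa_s\frac{\tau(\Sigma_sQ(\theta))}{\tau(Q(\theta))}\ge4\epsilon,\qquad\text{where }\epsilon:=\frac{r\lambda}{8L^3}.$$

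The index $j$ with $j_s=\lfloor Jf_s(\theta)\rfloor$ belongs to the algorithm's grid. For $J$ large enough, uniformly in $a$, Lemma A.2 and Eq. (13) give $a^\top\widehat V(v_j)\ge2\epsilon$ w.h.p. The vectors $\widehat V(v_j)$ are bounded w.h.p., so a finite net of vectors $a$ yields
$$\min_{a\perp\mathbf 1,\ \|a\|=1}\ \max_j\ a^\top\widehat V(v_j)\ge\epsilon\qquad\text{w.h.p.} \tag{16}$$

*Step 4: the linear program.* Let $\Pi$ project $\mathbb R^k$ onto $\mathbf 1^\perp$. By Eq. (16) and the separating hyperplane theorem, the convex hull of the vectors $\Pi\widehat V(v_j)$ contains the centered ball of radius $\epsilon$ in $\mathbf 1^\perp$. The program is therefore feasible, and its solution satisfies
$$\sum_jt_j\le\|\Pi\widehat V(\beta^\circ)\|/\epsilon\le C/\delta.$$

By Eqs. (12) and (14), the output has $\beta^\top\mu=1+o_P(1)$ and $\beta^\top\gamma_s=o_P(1)$. Its variances agree up to $o_P(1)$ and are at most $C/\delta$ w.h.p. They are also bounded below, because $\beta^\top\mu\to1$. This gives $d\ge c\sqrt\delta$, and it gives $\Delta\xrightarrow{P}0$ for Gaussian noise.

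*Step 5: general noise.* The entries of $\Sigma_s^{1/2}(\widehat M-M)$ and of $\Sigma_s^{1/2}P_j\zeta_j/\sqrt p$ have fourth moments $O(p^{-2})$. Their maximum is therefore $o_P(1)$. With Assumption 4.1, this gives $\|\Sigma_s^{1/2}\beta\|_\infty=o_P(1)$. By the Berry–Esseen theorem, each conditional distribution function of the score is uniformly within $o_P(1)$ of the Gaussian one with the same mean and variance. Hence $\Delta\xrightarrow{P}0$.

**Part (b).** Let $g$ attain the minimum that defines $\delta$. We construct a random Gaussian model.

Let $M$ consist of the first $k$ columns of the identity. Give the $k-1$ other groups the block model of Example 3.1, with weights $w'_s=w_s/(1-w_g)$, and put $R=\sum_{s\ne g}w'_s\Sigma_s$. Then $I\preceq R\preceq2I$, and $\tau(\Sigma_sR^{-1})\to1$ for $s\ne g$.

Define $\Sigma_g$ by Eq. (5), where a fraction $(1+w_g)/3+o(1)$ of the entries of $\Lambda$ equal $2$ and the rest equal $1/2$. Assumption 4.1 holds with $L=4$, and direct computation gives
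$$\psi'(\rho)=\frac{w_g-\rho}{(1+\rho)(2-\rho)}+o(1). \tag{17}$$

To check the other assumptions, we use the relation
$$\tau(AOBO^\top)=\tau(A)\tau(B)+o_P(1), \tag{18}$$
valid for bounded deterministic $A$ and bounded diagonal $B$. It holds because, for each column $u$ of $O$, the form $u^\top Au$ has mean $\tau(A)$ and variance $O(1/p)$.

*Assumption 4.2.* Let $a\perp\mathbf 1$ be a unit vector. The matrix $R^{-1/2}\Sigma(a)R^{-1/2}$ is the sum of a deterministic matrix and $a_gO(\Lambda-\tau(\Lambda)I)O^\top$. The entries of $\Lambda$ have empirical variance at least $1/2-o(1)$. So Eq. (18) gives, uniformly in $a$,
$$\tau(\Sigma(a)^2)\ge a_g^2/2-o_P(1).$$
Alternatively, move the weight $a_g$ to another group and use the block structure. This gives
$$\tau(\Sigma(a)^2)^{1/2}\ge(1-\sqrt2|a_g|)/\sqrt k-4|a_g|-o(1).$$
For every $a$, one of these two bounds exceeds a positive constant depending only on $k$.

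*Assumption 4.3.* Put $N=((1-w_g)I+w_g\Lambda)^{-1}$, so that $\Sigma(w)^{-1}=R^{-1/2}ONO^\top R^{-1/2}$. We have $(1-w_g)\tau(N)+w_g\tau(\Lambda N)=1$ and $\tau(\Lambda N)-\tau(N)=\psi'(w_g)\to0$. Hence both traces tend to $1$. It follows that $\partial_g\Psi(w)=\tau(\Lambda N)\to1$. For $s\ne g$, Eq. (18) gives $\partial_s\Psi(w)=\tau(\Sigma_sR^{-1})\tau(N)+o_P(1)\to1$. By Lemma A.1, the quota vectors converge to $w$ in probability.

*Conclusion.* Since $\rho_g<w_g<1$, Theorem 4.6 and Eq. (17) give $\max V_s/\min V_s\ge1+c|\delta|$ w.h.p. Then Eq. (3) gives $\Delta\ge c'|\delta|$.

It remains to fix $O$. Choose $\varepsilon_p\to0$ slowly enough that, with joint probability tending to one, Assumption 4.2 holds, the quota vector is within $\varepsilon_p$ of $w$, and $\Delta\ge c'|\delta|$. By Fubini's theorem there are deterministic matrices $O_p$ with the first two properties for which the third has conditional probability tending to one.

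**Part (c).** Build the model of part (b) in dimension $p-1$, set its signal to zero, and append the coordinate of Proposition 5.3 with $t=2$. The assumptions and the limiting quotas are unaffected.

If $\rho_g<1$, Theorem 4.6 and Eq. (17) give $1-\bar\nu\le C\delta+o(1)$, and Proposition 5.3 gives the claim. If $\rho_g\ge1$, then $\delta\ge1-w_g$, and the claim follows from $d^2\le1$. Fix $O$ as in part (b). ∎

### A.6. Proof of Corollary 5.1

Let $\psi_g$ be the function $\psi$ associated with reorienting group $g$; here $K=L^2$. Up to additive constants, $\psi_1(\rho)=\Psi(1-\rho,\rho)$ and $\psi_0(\rho)=\Psi(\rho,1-\rho)$. By Lemma A.1, $\psi_g''\le-2\lambda/L^2$.

In (a), $\psi_g'(w_g)\to0$, so $\psi_g'(\rho_g)\ge2\lambda(w_g-\rho_g)/L^2-o(1)$.

In (b),
$$\psi_1'(\rho_1)+\psi_0'(\rho_0)=\psi_1'(\rho_1)-\psi_1'(1-\rho_0)\ge2\lambda(1-\rho_0-\rho_1)/L^2,$$
so one of the two terms on the left is at least half the right side.

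In both cases Theorem 4.6 gives the result. ∎

### A.7. Proof of Corollary 5.2

For (a), repeat the proof of Theorem 4.4(a) with $\delta=\min_{s\ge1}(\rho_s-w_s)$. In Step 3, take $\theta_0=0$ and $\theta_s=w'_s/w'_0$ for $s\ge1$. Since $\Sigma_0=I$, we have $Q(\theta)=w'_0\Sigma(w')^{-1}$ exactly. Thus $f_0(\theta)=0$ and $f_s(\theta)=w'_s\partial_s\Psi(w')$ for $s\ge1$. No point of group 0 needs to be pinned, and the rest of the argument is unchanged.

For (b), write the rotated means as $O^\top M$ and multiply all feature vectors by $O$. This changes neither the Gram matrix nor the test scores. The resulting model has means $M$ and covariances $I$ and $O\Sigma_1O^\top$. Corollary 5.1(a) and Eq. (3) apply. ∎

# B. Algorithm for Mean and Variance Compensation

**Algorithm 1** Fair linear score by pinning

**Input:** training data and a grid parameter $J$.

1. Set aside $\lceil\sqrt p\rceil$ calibration points from each cell; these count toward $n_{ys}$. For a vector $v$, let $\widehat V_s(v)$ be the sample variance of $v^\top x$ over the calibration points of cell $(0,s)$.

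2. From the cell means $\bar x_{ys}$ of the remaining points, form
$$\widehat M=[\bar x_{10}-\bar x_{00},\ \bar x_{01}-\bar x_{00},\ \dots,\ \bar x_{0,k-1}-\bar x_{00}].$$
Form $\widetilde M$ in the same way from the calibration points. Set $\beta^\circ=\widehat M(\widetilde M^\top\widehat M)^{-1}e_1$, where $e_1=(1,0,\dots,0)^\top$.

3. Consider each $j\in\{0,1,\dots\}^k$ with $\sum_sj_s<J$ for which every group $s$ has at least $m_s=\lfloor j_sp/J\rfloor$ remaining points. Let $P_j$ project onto the orthogonal complement of the first $m_s$ remaining feature vectors of all groups $s$. Draw an independent $\zeta_j\sim\mathcal N(0,I)$ and set $v_j=P_j\zeta_j/\|P_j\zeta_j\|$.

4. Minimize $\sum_jt_j$ over $t_j\ge0$, subject to $\widehat V_s(\beta^\circ)+\sum_jt_j\widehat V_s(v_j)$ being the same for all $s$.

5. **Return** $\beta=\beta^\circ+\sum_j\sqrt{t_j}\,v_j$. If a step is undefined or the result is zero, return any nonzero vector.
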